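# ADAPTIVE VARIABLE METRIC ALGORITHMS WITH AN O(1/k) RATE AT EVERY TRIAL POINT

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev proved that the trial points of his adaptive algorithm converge for nonsmooth convex functions on $R^n$, but gave no rate. We construct an algorithm of the same family whose error at the $k$-th trial point is $O(1/k)$ for all $k$, with a constant proportional to $n$. To our knowledge, the best previous rate for the whole sequence of trial points was $O(k^{-1/2})$.

Two variants, for which only oracle calls are counted, reduce the constant to the optimal order $\sqrt n$ and the asymptotic rate to $O(1/(k\ln k))$, respectively. The uniform bounds require an upper estimate of the distance to a minimizer. For $n\ge4$, no deterministic method guarantees the rate $O(k^{-p})$ with $p>1$.

## 1. INTRODUCTION

In the adaptive algorithms of [1], a subgradient computed at a trial point corrects the matrix that produced this point. Theorem 2 of [1] treats a convex function $f$ with a nonempty bounded set of minimizers $X^*$. It states that the trial points themselves approach $X^*$ and that their values tend to the minimum $f^*$. Recent rates for adaptation of this kind, such as [2], assume smoothness.

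Much is known about the *best* point found by a method. Cutting-plane and space-dilatation methods make its error decrease linearly [3, 4, 5], and the optimal oracle complexity has recently been attained with quadratic work per iteration [6]. These estimates do not control the other trial points.

Nesterov and Shikhman [7] studied convergence of the whole sequence of trial points, which matters when each point is an actual state of the controlled system. They obtained the rate $O(k^{-1/2})$. The last-iterate bounds of [8, 9] have the same order. Gollapudi et al. [10] bound the total loss of certain cutting-plane methods, but this gives no rate for an individual point. The order $k^{-1/2}$ is optimal for $k\le n$ [3]. This paper concerns what happens afterwards.

Let $L$ bound the subgradients and let $R$ bound the distance from the starting point to a minimizer. For the $k$-th trial point $y^k$ we prove the following.

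1. A variable metric algorithm that stores one symmetric matrix gives $f(y^k)-f^*\le1500\,nLR/k$ (Theorem 1). A restarted version gives $O(1/k)$ under the assumptions on $f$ in [1, Theorem 2], without knowledge of $R$.
2. A version based on centroids gives $O(LR\min\{k^{-1/2},\sqrt n/k\})$ (Theorem 2).
3. A version based on Steiner points combines $O(n^2LR/k)$ with linear convergence of the best point. With shorter steps it gives the asymptotic rate $O(n^2LR/(k\ln k))$ (Theorem 3).
4. For $n\ge5$, the worst-case errors of a deterministic method are never summable, so $1/(k\ln^{1+\gamma}k)$ is unattainable for every $\gamma>0$. The exponent $1$ is optimal already for $n=4$ (Theorem 4).

Several ingredients are known. Null steps come from bundle methods [11]. The use of a line search to transfer a subgradient inequality to another point appears, for example, in [12]. Our matrix update is related to the subgradient ellipsoid method [5]. Weighted centroids and Steiner points were used to limit movement in nested convex body chasing [13]. The lower bound uses a resisting oracle in the sense of [3].

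## 2. ESSENCE OF THE APPROACH

Consider the problem
$$f(x)\to\min_{x\in R^n},$$
where $f:R^n\to R$ is convex. At each trial point an oracle returns the value of $f$ and an arbitrary subgradient. Theorems 1–3 use the following assumption.

**(A)** There is a minimizer $x^*$ with $\|x^*-x^0\|\le R$, and all subgradients on the closed ball of radius $4R$ about $x^0$ have norm at most $L$.

Such an $L$ always exists, and the algorithms do not use it.

In Algorithm 1 of [1], the point proposed by the adaptation is tested at once. We call this point the *target* and approach it by short steps. If the function stops decreasing on the way, the subgradient found there can correct the target, which need not be visited.

Let $\rho_1\ge\rho_2\ge\dots>0$ be given, together with a rule for correcting the target.

**ALGORITHM 1**

STEP I. Set $k=j=1$ and $w^1=x^0$.

STEP II.

1. Let $d=w^j-x^{k-1}$. If $\|d\|\le\rho_k$, set $y^k=w^j$. Otherwise set $y^k=x^{k-1}+\rho_kd/\|d\|$.
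2. Compute $f(y^k)$ and $g^k\in\partial f(y^k)$. If $g^k=0$, stop.
3. If $f(y^k)\le f(x^{k-1})$, set $x^k=y^k$. Otherwise set $x^k=x^{k-1}$.
4. If $\langle g^k,w^j-y^k\rangle\ge0$, make a *correction*: put $\xi^j=g^k/\|g^k\|$, compute $w^{j+1}$ by the rule, and increase $j$ by one.

STEP III. Increase $k$ by one and return to Step II.

Each iteration makes one oracle call, and $x^k$ is a best point found so far. After a stop, the minimizer found is regarded as repeated forever, so only iterations before a stop need analysis.

Let $N(k)$ be the number of corrections in the first $k$ iterations. The first iteration is a correction, so $N(k)\ge1$. All trial points lie in the convex hull of the targets. For a comparison point $v$, put
$$t_j=\langle\xi^j,w^j-v\rangle,\qquad \varepsilon_N=\min_{j\le N}t_j .$$

**LEMMA 1** *Suppose that $\|g^l\|\le L$ for $l\le k$. Then*
$$f(y^k)\le f(x^{k-1})+L\rho_k. \tag{1}$$
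*If $f(v)\le f(x^k)$, then $t_j\ge0$ for $j\le N(k)$, and*
$$f(x^k)-f(v)\le L\varepsilon_{N(k)}. \tag{2}$$
*If iterations $K+1,\dots,k$ contain exactly the corrections $i+1,\dots,i+M$, then*
$$\sum_{l=K+M+1}^{k}\rho_l\le\|w^{i+1}-x^K\|+\sum_{j=i+1}^{i+M}\|w^{j+1}-w^j\|. \tag{3}$$

**PROOF** Inequality (1) is the subgradient inequality at $y^k$. If correction $j$ is made at iteration $l\le k$, then
$$0\le f(x^k)-f(v)\le f(y^l)-f(v)\le\langle g^l,y^l-v\rangle\le\|g^l\|\,t_j .$$
This proves (2). The sign of $t_j$ is obtained without using $L$.

Suppose that iteration $l$ makes no correction. Then $y^l\ne w^j$ and $\langle g^l,y^l-x^{l-1}\rangle<0$. Hence $f(y^l)<f(x^{l-1})$, the step is accepted, and the distance to the target falls by $\rho_l$. An iteration with correction $j$ increases this distance by at most $\|w^{j+1}-w^j\|$.

There are $k-K-M$ iterations without a correction. Since the steps are nonincreasing, their total length is at least the left side of (3). This proves (3). □

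We therefore need rules that make $\varepsilon_N$ small while moving the target little. The rules are written for $x^0=0$ and $R=1$. In general they are applied in the variable $(x-x^0)/R$. In the proofs of Theorems 1–3 we also normalize $L=1$ and take $v=x^*$.

## 3. CONVERGENCE FOR NONSMOOTH FUNCTIONS

Put $\alpha=1/(30n)$ and $m=\alpha^{-2}$.

**RULE A** Start with $w=0$ and $H=I$. Given a unit vector $\xi$, compute $s=\langle\xi,H\xi\rangle^{1/2}$ and $h=H\xi/s$, and set
$$w\leftarrow w-\alpha h,\qquad H\leftarrow H-\frac{\alpha}{2+\alpha}hh^T. \tag{4}$$
After every $m$-th correction, also set
$$w\leftarrow(I+H)^{-1}w,\qquad H\leftarrow4H(I+H)^{-1}. \tag{5}$$

The amortized cost is $O(n^2)$ operations per iteration.

Update (4) is a form of the symmetric formula (35) of [1]. To see this, put $\kappa=\alpha(2+\alpha)$ and
$$\mathcal H=\begin{pmatrix}1&w^T\\ w&ww^T+\kappa H\end{pmatrix},\qquad p=\frac1{s\sqrt\kappa}\begin{pmatrix}\langle\xi,w\rangle\\-\xi\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$
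Then (4) reads $\mathcal H\leftarrow\mathcal H+(\alpha/\sqrt\kappa)\,\mathcal H(pq^T+qp^T)\mathcal H$. This is the formula of [1] in coordinates where the current matrix is the identity.

**THEOREM 1** *Let (A) hold. Algorithm 1 with Rule A and $\rho_k=120\,nR/k$ satisfies*
$$f(y^k)-f^*\le\frac{1500\,nLR}{k}\qquad\text{for all }k\ge1,$$
*and $\operatorname{dist}(y^k,X^*)\to0$.*

**PROOF** We begin with the properties of the rule.

**LEMMA 2** *Let $\|v\|\le1$ and $t_1,\dots,t_N\ge0$. Then $\|w^j\|\le4$ for $j\le N+1$, and*
$$\sum_{j\le N}\|w^{j+1}-w^j\|\le2\alpha N,\qquad \varepsilon_N\le\frac{23}{\alpha N}\,e^{-\alpha^2N/2}. \tag{6}$$

**PROOF** Put $D=\langle w-v,H^{-1}(w-v)\rangle$ and $\tau=\langle\xi,w-v\rangle/s$, so that $0\le\tau\le\sqrt D$. Update (4) adds $\alpha\xi\xi^T/(2s^2)$ to $H^{-1}$. If $D\le4$, the new value of $D$ therefore satisfies
$$D'=D-2\alpha\tau+\alpha^2+\frac\alpha2(\tau-\alpha)^2\le D-\alpha\tau+2\alpha^2 .$$

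Call the $m$ corrections preceding an application of (5) a cycle. If a cycle starts with $D\le1$, then $D\le3$ throughout it, and its values of $\tau$ sum to at most $3/\alpha$.

At the end of the cycle, the quadratic function $\langle u-w,H^{-1}(u-w)\rangle+\|u\|^2$ is nonnegative and is at most $4$ at $u=v$. Its minimizer is $(I+H)^{-1}w$, and its quadratic part has matrix $H^{-1}+I$. Thus (5) restores $D\le1$. Initially $D\le1$, so these estimates hold in every cycle.

Both updates preserve $H\preceq3I$. Consequently $\|w-v\|\le3$ and $\|w\|\le4$. Update (4) moves $w$ by at most $\sqrt3\,\alpha$, and (5) moves it by at most $3+\sqrt3<5$. The total movement is at most $\sqrt3\,\alpha N+5\alpha^2N\le2\alpha N$.

In the first cycle $s\le1$. Hence $\varepsilon_N\le3/(\alpha N)$ for $N\le m$, which implies (6) in this case.

Now let $N\ge m$ and $J=\lfloor N/m\rfloor$. Define $\sigma$ and $\Psi$ by
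$$\ln(1+\sigma^{-2})=3J/2,\qquad \Psi=\ln\det(I+\sigma^{-2}H)\ge0 .$$
Initially $\Psi=3nJ/2$, and (5) increases $\Psi$ by at most $n\ln4$. Update (4) multiplies the determinant by
$$1-\frac{\alpha}{2+\alpha}\langle h,(\sigma^2I+H)^{-1}h\rangle .$$
Jensen's inequality for the convex function $\lambda\mapsto\lambda^2/(\sigma^2+\lambda)$ shows that this inner product is at least $s^2/(\sigma^2+s^2)$. So (4) never increases $\Psi$, and decreases it by at least $\alpha/5$ when $s\ge\sigma$.

Among the first $mJ$ corrections, the number with $s\ge\sigma$ is therefore at most
$$\frac{5nJ}{\alpha}\Big(\frac32+\ln4\Big)<\frac{mJ}2 .$$
The values of $\tau$ in these corrections sum to at most $3\alpha mJ$, so at most half have $\tau\ge6\alpha$. Some correction thus has
$$t_j=s\tau\le6\alpha\sigma\le7\alpha e^{-3J/4}.$$
With $z=\alpha^2N<J+1$, this is at most $15\alpha e^{-3z/4}$. The inequality $ze^{-z/4}\le4/e$ now gives (6). □

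Put $N=N(k)$. Since $\rho_l=4/(\alpha l)$, inequality (3) with $K=0$ gives
$$\frac4\alpha\ln\frac{k+1}{N+1}\le2\alpha N,\qquad\text{so}\qquad e^{-\alpha^2N/2}\le\frac{N+1}{k+1}.$$
By (2) and (6),
$$f(x^k)-f^*\le\frac{46}{\alpha(k+1)}=\frac{1380\,n}{k+1}.$$
This also holds for $k=0$, and (1) gives the stated rate. The trial points are bounded and their values tend to $f^*$, so their distance to $X^*$ tends to zero. □

An estimate of the initial distance is unnecessary for the asymptotic rate.

**COROLLARY** *Let $f:R^n\to R$ be convex, with $X^*$ nonempty and bounded. Choose any $R>0$ and use $\rho_k=600\,nR/k$. After iterations $K=2,4,16,\dots$, each the square of the previous one, restart Rule A with origin $x^K$, without resetting $k$. Then $f(y^k)-f^*=O(1/k)$ and $\operatorname{dist}(y^k,X^*)\to0$.*

**PROOF** The initial level set is compact, and all trial points lie within $\rho_1$ of it. Their subgradients are therefore bounded.

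Consider the stage from $K$ to $K^2$, with $N\ge1$ corrections. Let $v$ minimize $f$ on the ball of radius $R$ about $x^K$. If $f(v)\le f(x^{K^2})$, Lemmas 1 and 2 apply to this stage and give
$$e^{-\alpha^2N/2}\le\Big(\frac{K+N+1}{K^2+1}\Big)^5 .$$
The left side is at most $(3/K)^5$ if $N\le K$, and at most $e^{-\alpha^2K/2}$ otherwise. Hence in all cases
$$f(x^{K^2})\le f(v)+O(K^{-5}).$$

Let $D_0\ge R$ bound the distance from points of the level set to $X^*$. Convexity gives $f(v)-f^*\le(1-R/D_0)(f(x^K)-f^*)$. It follows that $f(x^k)\to f^*$ and $\operatorname{dist}(x^k,X^*)\to0$.

Thus $f(v)=f^*$ in all sufficiently late stages. For $K^2<k\le K^4$, inequality (1) then gives $f(y^k)-f^*=O(K^{-5})+O(1/k)=O(1/k)$. The distance statement follows from $\|y^k-x^{k-1}\|\le\rho_k$. □

## 4. ALGORITHM WITH GAUSSIAN CENTROIDS

The next two rules use exact centroids. We count their oracle calls and claim no bound on their arithmetic cost. Three known facts are needed.

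* **(F1)** For a log-concave probability density, each half-space whose boundary passes through the centroid has probability between $1/e$ and $1-1/e$ [14]. Note that $1-1/e<e^{-0.45}$.
* **(F2)** The law $\mathcal N(0,\sigma^2I)$ conditioned on a convex set with nonempty interior has covariance at most $\sigma^2I$ [15].
* **(F3)** A centered Gaussian measure of an intersection of slabs symmetric about the origin is at least the product of their measures [16].

**RULE B** Divide the corrections into blocks of lengths $T=1,2,4,\dots$. At the start of a block put $P=R^n$. The target $w$ is the centroid of $\mathcal N(0,(5/T)I)$ conditioned on $P$. A correction replaces $P$ by $P\cap\{u:\langle\xi,u-w\rangle\le0\}$.

**THEOREM 2** *Let (A) hold. Algorithm 1 with Rule B and $\rho_k=40R\min\{k^{-1/2},\sqrt n/k\}$ satisfies*
$$f(y^k)-f^*\le CLR\min\{k^{-1/2},\sqrt n/k\}\qquad\text{for all }k\ge1,$$
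*where $C$ is an absolute constant.*

**PROOF** We first establish the analogue of Lemma 2.

**LEMMA 3** *For Rule B and $\|v\|\le1$, all targets have norm at most $4$, and*
$$\sum_{j\le N}\|w^{j+1}-w^j\|\le21\sqrt N,\qquad \varepsilon_N\le9N^{-1/2}e^{-N/(14n)}. \tag{7}$$

**PROOF** Fix a block. Put $\sigma^2=5/T$ and $\mu=\mathcal N(0,\sigma^2I)$. By (F1), $\mu(P)\ge e^{-T}$ throughout the block. Jensen's inequality for $\exp(\langle w,u\rangle/\sigma^2)$ under the conditioned law gives $\|w\|^2\le2\sigma^2\ln(1/\mu(P))\le10$.

By the Cauchy–Schwarz inequality and (F2), conditioning on an event of probability $p$ moves the centroid by at most $\sigma\sqrt{(1-p)/p}$. As $p\ge1/e$, this is at most $3/\sqrt T$. The movement in a block, including the return to the origin, is at most $6\sqrt T$. The first $N$ corrections belong to blocks with $T\le N$. Summing over these blocks proves the first part of (7).

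Let $\varepsilon$ be the least $t_j$ in a complete block. We may suppose that $\varepsilon>0$. The final set $P$ contains $v+S$, where
$$S=\{u:|\langle\xi^j,u\rangle|\le\varepsilon\text{ for all }j\text{ in the block}\}.$$
Symmetry of $S$ gives $\mu(v+S)\ge e^{-\|v\|^2/(2\sigma^2)}\mu(S)\ge e^{-0.1T}\mu(S)$.

Put $r=\min\{\sigma,\varepsilon/2\}$. The density of $\mu$ is at least $(r/\sigma)^n$ times that of $\mathcal N(0,r^2I)$. Under the latter law, each slab defining $S$ has probability at least $0.954>e^{-0.05}$. Facts (F1) and (F3) now imply
$$e^{-0.45T}\ge\mu(P)\ge(r/\sigma)^ne^{-0.15T}.$$
In particular $r<\sigma$, so $\varepsilon=2r\le2\sqrt{5/T}\,e^{-0.3T/n}$. The last block completed within $N$ corrections has $T>N/4$, which proves the second part of (7). □

Put $N=N(k)$. If $k<2N$, then (7) gives
$$\varepsilon_N\le13k^{-1/2}e^{-k/(28n)}=O(\min\{k^{-1/2},\sqrt n/k\}).$$

Suppose that $k\ge2N$. By (3) and (7), $N\rho_{2N}\le21\sqrt N$. This is impossible when $2N\le n$, since then $N\rho_{2N}=40\sqrt{N/2}$. Hence $k\ge2N>n$, and $\rho_l\ge28\sqrt n/l$ for $l>N$.

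With $z=N/n$, inequality (3) now yields $\ln((k+1)/(N+1))\le\sqrt z$. Therefore, with an absolute constant $C_1$,
$$\varepsilon_N\le\frac{9\sqrt n}{N}\sqrt z\,e^{-z/14}\le\frac{C_1\sqrt n}{N}e^{-\sqrt z}\le\frac{2C_1\sqrt n}{k+1}.$$
In both cases, (2) and (1) complete the proof. □

For $k\le n$, every deterministic method has worst-case error at least $cLR/\sqrt k$, with an absolute $c>0$ [3]. Thus Theorem 2 is optimal in this range. Taking $k=n$ also shows that a bound $C(n)LR/k$ valid for all $k$ requires $C(n)\ge c\sqrt n$.

## 5. ALGORITHM WITH STEINER POINTS

We next show that control of all trial points is compatible with linear convergence of the best one.

Let $Q$ be a convex body with support function $h_Q$. Its Steiner point is $\operatorname{st}(Q)=n\int\theta\,h_Q(\theta)\,d\theta$, where $d\theta$ is the uniform probability measure on the unit sphere. This point belongs to $Q$ [17].

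**RULE C** Let $Q_1$ be the ball of radius $2$ about the origin. Put $c^j=\operatorname{st}(Q_j)$ and $\beta_j=j/(20n)$. The target $w^j$ is the centroid of the density proportional to $\exp(-\beta_j\|u-c^j\|)$ on $Q_j$. Set
$$Q_{j+1}=Q_j\cap\{u:\langle\xi^j,u-w^j\rangle\le0\}.$$

**THEOREM 3** *Let (A) hold, and use Algorithm 1 with Rule C.*

*1) If $\rho_k=100\,n^2R/k$, then for all $k\ge1$,*
$$f(x^k)-f^*\le2LR\,e^{-k/(40n)},\qquad f(y^k)-f^*\le\frac{140\,n^2LR}{k}.$$

*2) If $\rho_k=100\,n^2R/((k+2)\ln(k+2))$, then*
$$f(y^k)-f^*\le\frac{101\,n^2LR}{k\ln k}$$
*for all $k$ beyond a threshold that depends only on $n$.*

**PROOF** Again we estimate the movement and the accuracy of the rule.

**LEMMA 4** *For Rule C, $\|v\|\le1$ and $1\le i\le N$,*
$$\sum_{j=i}^{N}\|w^{j+1}-w^j\|\le2n+40n^2\sum_{j=i}^N\frac1j,\qquad \varepsilon_N\le2e^{-0.15N/n}. \tag{8}$$

**PROOF** As in [13], nesting gives $\|c^{j+1}-c^j\|\le n\int(h_{Q_j}-h_{Q_{j+1}})\,d\theta$. The mean of a support function is nonnegative, so
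$$\sum_j\|c^{j+1}-c^j\|\le2n.$$
Since $c^j\in Q_j$, the quantity
$$\beta^n\int_{Q_j}e^{-\beta\|u-c^j\|}du=\int_{\beta(Q_j-c^j)}e^{-\|u\|}du$$
is nondecreasing in $\beta$. Its logarithmic derivative at $\beta_j$ shows that the mean of $\|u-c^j\|$ under the density in Rule C is at most $n/\beta_j$. Hence $\|w^j-c^j\|\le20n^2/j$, and the first part of (8) follows.

Let $Z_j=\int_{Q_j}e^{-\beta_j\|u-c^j\|}du$, and let $V$ be the volume of the unit ball. By (F1) and the monotonicity of $\beta_j$,
$$Z_{j+1}\le\exp(-0.45+\beta_j\|c^{j+1}-c^j\|)\,Z_j .$$
Since $Z_1\le2^nV$ and $2n\beta_N=0.1N$, we obtain
$$\int_{Q_{N+1}}e^{-\beta_N\|u-c^N\|}du\le2^nVe^{-0.35N}.$$
We have $\varepsilon_N\le t_1\le1$. If $\varepsilon_N>0$, the body $Q_{N+1}$ contains the ball of radius $\varepsilon_N$ about $v$. The last integral is then at least $V\varepsilon_N^ne^{-4\beta_N}\ge V\varepsilon_N^ne^{-0.2N}$. This proves the second part of (8). □

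For statement 1, let $T_p$ be the iteration at which correction $2^p$ is made. We prove by induction that $T_p+1\le3\cdot2^p$. This holds for $T_0=1$.

Suppose that $k\ge T_p$ and $N(k)\le2^{p+1}$. All points lie in $Q_1$, so by (8) the right side of (3) with $K=T_p$ is at most $4+2n+40n^2\ln2\le34n^2$. Consequently
$$k+1\le e^{0.34}(T_p+2^p+1)\le6\cdot2^p .$$
Taking $k=T_{p+1}$ completes the induction. The same inequality shows that $N(k)\ge k/6$ for every $k$.

The bound for $x^k$ now follows from (2) and (8). The bound for $y^k$ follows from (1), because $2ke^{-(k-1)/(40n)}\le32n$.

For statement 2, put $N=N(k)$. Inequalities (3) and (8) give
$$\ln\ln(k+3)-\ln\ln(N+3)\le\tfrac12(1+\ln N).$$
Thus $\ln(k+3)\le\sqrt{eN}\,\ln(N+3)$, and $N\ge(\ln k)^{3/2}$ beyond an absolute threshold. By (2) and (8), $f(x^k)-f^*=o(k^{-2})$, uniformly in $f$ for fixed $n$. Inequality (1) finishes the proof. □

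## 6. LOWER BOUNDS

Let $\mathcal F$ consist of the convex $1$-Lipschitz functions on $R^n$ that have a minimizer of norm at most $2$. Other values of $L$ and $R$ reduce to these by scaling.

Consider any deterministic method that chooses $y^k$ from the previous values and subgradients. Let $E_k$ be the supremum of $f(y^k)-f^*$ over $f\in\mathcal F$ and all valid oracle answers. Put $b_k=\min\{E_k,1\}$.

**THEOREM 4** *Every such method satisfies*
$$\sum_kb_k=\infty\quad(n\ge5),\qquad \sum_kb_k\ln\Big(2+\frac1{b_k}\Big)=\infty\quad(n=4),\qquad \sum_k\sqrt{b_k}=\infty\quad(n=3),$$
*where terms with $b_k=0$ are zero.*

**PROOF** Put $d=\min\{n-1,4\}$. Our functions depend only on the first $d+1$ coordinates, written $(a,z)\in R\times R^d$. For $\theta$ uniform on the unit sphere in $R^d$, let
$$\chi=(1-\theta_1)/2,\qquad \psi(b)=\mathbf E\ln(1+b/\chi).$$
Direct integration gives:

* for $d=2$, $\psi(b)=2\ln(\sqrt b+\sqrt{1+b})\le2\sqrt b$;
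* for $d=3$, $\chi$ is uniform on $[0,1]$ and $\psi(b)=\ln(1+b)+b\ln(1+1/b)$;
* for $d=4$, $\psi(b)\le b\,\mathbf E\chi^{-1}=4b$.

It therefore suffices to derive a contradiction from $S=\sum_k\psi(b_k)<\infty$. This assumption implies $\sum_kb_k<\infty$, since $\psi(b)\ge\ln(1+b)$. Put $\eta=e^{-S}$ and choose $K$ with
$$\sum_{k>K}E_k\le\eta/4 . \tag{9}$$

We shall repeatedly use the following observation. If $\tilde f\ge f$ are convex and agree at the previous trial points, then all previous answers for $f$ are also valid for $\tilde f$. With these answers the method chooses the same next point.

*Construction of the first $K$ answers.* Start with $f_0=\max\{0,\|z\|-1\}$ and $I_0=[-1,1]$. Let $(a_k,z_k)$ be the relevant coordinates of $y^k$. Choose a closed interval $I_k\subset I_{k-1}$ of positive length that excludes $a_k$, and set
$$f_k=\max\{f_{k-1},\ \delta_k\operatorname{dist}(a,I_k)\}.$$
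Here $\delta_k\in(0,1]$ is small enough to preserve all previous values. This is possible because, by induction, they are positive. Answer with $\varphi_k=f_k(y^k)>0$ and any subgradient of $f_k$ at $y^k$. Note that $f_k$ vanishes when $a\in I_k$ and $\|z\|\le1$.

For a unit vector $\theta$, define
$$A_0(\theta)=0,\qquad A_k(\theta)=\max\{A_{k-1}(\theta),\ \langle\theta,z_k\rangle-\varphi_k\}. \tag{10}$$

**LEMMA 5** *There is a unit vector $\theta$ with $A_K(\theta)\le1-\eta$.*

**PROOF** The function $\max\{f_{k-1},\langle\theta,z\rangle-A_{k-1}(\theta)\}$ is consistent with the first $k-1$ answers. It belongs to $\mathcal F$ and attains its minimum $0$ at $a\in I_{k-1}$, $z=0$. Its value at $y^k$ is at most $E_k$, so $A_k\le A_{k-1}+E_k$.

Write $z_k=\|z_k\|\zeta_k$ with $\|\zeta_k\|=1$. Since $\varphi_k\ge f_0(y^k)$,
$$1-\langle\theta,z_k\rangle+\varphi_k\ge\max\{1,\|z_k\|\}-\langle\theta,z_k\rangle\ge\frac{1-\langle\theta,\zeta_k\rangle}2=:\chi_k(\theta).$$
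Hence $u_k=1-A_k$ lies in $[0,1]$ and satisfies $u_{k-1}\le u_k+b_k$. Moreover, $u_k\ge\chi_k$ whenever $u_k<u_{k-1}$. For almost every $\theta$ it follows that
$$\ln\frac{u_{k-1}}{u_k}\le\ln\Big(1+\frac{b_k}{\chi_k}\Big).$$
Summing over $k$ and averaging over $\theta$ gives $\mathbf E\ln(1/u_K)\le S$. Thus $u_K(\theta)\ge e^{-S}$ for some $\theta$. □

*Continuation after iteration $K$.* Fix this $\theta$ and put
$$F=\max\{f_K,\ \delta(1-\langle\theta,z\rangle)\},$$
with $\delta\in(0,1]$ small enough to preserve the first $K$ values. This function belongs to $\mathcal F$ and attains its minimum $0$ at $a\in I_K$, $z=\theta$.

Continue the run on $F$, write $\varphi_k=F(y^k)$ and $s_k=\langle\theta,z_k\rangle$, and continue (10) for this $\theta$. We claim that for $k>K$,
$$A_k\le A_{k-1}+2E_k\quad\text{whenever }A_{k-1}<1. \tag{11}$$

Put $A=A_{k-1}$ and $\bar s=(A+\delta)/(1+\delta)\in[0,1]$. For every real $s$,
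$$\max\{\delta(1-s),\ s-A\}\ge\bar s-A=\frac{\delta(1-A)}{1+\delta}, \tag{12}$$
with equality at $s=\bar s$. The function $\max\{F,\langle\theta,z\rangle-A\}$ therefore attains its minimum $\bar s-A$ at $a\in I_K$, $z=\bar s\theta$. It belongs to $\mathcal F$ and is consistent with the first $k-1$ answers.

By the definition of $E_k$, we get $s_k\le\bar s+E_k$. Since $\varphi_k\ge\delta(1-s_k)$,
$$s_k-\varphi_k\le(1+\delta)s_k-\delta\le A+(1+\delta)E_k,$$
which proves (11).

Lemma 5, (9) and (11) imply by induction that $A_k\le1-\eta/2$ for all $k>K$. By (10) we also have $\varphi_k\ge s_k-A_k$. Applying (12) with $A=A_k$ gives
$$E_k\ge\varphi_k\ge\delta\eta/4\qquad\text{for all }k>K.$$
This contradicts (9). □

Theorems 1 and 4 show that, for deterministic methods in every fixed dimension $n\ge4$, the best worst-case exponent for the whole sequence of trial points is exactly $1$. For $n\ge5$, the power of the logarithm in statement 2 of Theorem 3 is optimal as well. For $n=3$ our results place the exponent between $1$ and $2$. We make no lower-bound claim for randomized methods.
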